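# Multi-Armed Bandits with Fairness Constraints for Teammates Who React to Their Share

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a robot learn how to divide resources among people whose performance depends on how it has divided them so far? We study a bandit problem in which each of $K$ teammates must receive a minimum rate $v$ of the resources at all times, and mean rewards are unknown Lipschitz functions of the shares received since the task began. Shares move ever more slowly, so trying a list of well-separated allocations takes time exponential in the length of the list. We show that this obstacle can be avoided whenever team output is concave in the shares. Our algorithm is strictly fair in every round and has regret $\mathrm{poly}(K,\ln T)\sqrt T$ against the best fixed fair allocation, for every $v\in[0,1/K]$. It needs no gradients, differentiability or parametric model, and the exponent of $T$ is optimal even for teammates who do not react. We also treat non-concave responses in which each teammate reacts only to their own share. For fixed $K$ and $v\le 1/(2K)$, the minimax regret is then $\min\{v^{-(K-1)/4}T^{3/4},\,T^{(K+2)/(K+3)}\}$ up to logarithms.

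**Keywords:** Multi-Armed Bandits; Fairness; Policy Regret; Bandit Convex Optimization

## 1 Introduction

A robot that hands out parts, turns or attention is watched by the people who receive them. Picture two workers supplied by one robot. The robot favors the faster worker. The slower one notices and stops trying, which appears to confirm the robot's choice. How could the robot discover that a more even split would have served the team better?

Claure et al. [1] modeled such allocation as a multi-armed bandit with a minimum pulling rate that holds throughout the task. Their analysis treats skill as fixed, but their user study suggests that it is not. They observed no loss in team score under fairer allocations, and the scores of weaker players shifted down as the allocation became less fair. If performance responds to the allocation, the right degree of fairness is something the robot has to learn.

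We study this learning problem. Its main difficulty is that a share is an average over the whole past. Halving someone's share at round $t$ takes another $t$ rounds. Each substantial experiment therefore multiplies the elapsed time, and a poor allocation cannot be left quickly. This effect has produced exponential lower bounds in several related models [10, 11, 12].

Our main result is that **when team output is concave in the shares, regret of order $\sqrt T$ is attainable, with polynomial dependence on the size of the team** (Theorem 1). To our knowledge, no such bound was known under bandit feedback, even without a fairness constraint.

Our second result determines the minimax regret without concavity when each person reacts only to their own share (Theorems 2 and 3). In that case the minimum rate changes the exponent of $T$.

## 2 Background

### 2.1 Reactions to Resource Distribution

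Equity theory predicts that people adjust their effort when they feel under-rewarded [2]. Models of inequity aversion describe such preferences by piecewise linear penalties on differences between people [3]. These penalties have kinks, and their form in a given team is unknown. We therefore assume neither differentiability nor a parametric form.

### 2.2 Multi-Armed Bandits with Share-Dependent Rewards

There are $K\ge2$ arms and a known horizon $T\ge 3$. In round $t$ the robot pulls arm $i_t$. Let $n_t(i)$ be the number of pulls of arm $i$ in rounds $1,\dots,t$, and let $x_t=n_t/t$ be the vector of **shares**.

The robot observes only a reward $r_t\in[0,1]$. Given the past and $i_t$, its mean is $f_{i_t}(x_t)$. Each unknown function $f_i$ maps the probability simplex to $[0,1]$ and is 1-Lipschitz in $\ell_1$. A known larger Lipschitz constant is handled by rescaling the rewards.

As in [1], an algorithm is **strictly fair** at rate $v\in[0,1/K]$ if $n_t(i)\ge\lfloor vt\rfloor$ for all $i$ and $t$, on every run. Write $f=(f_1,\dots,f_K)$ and
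$$X=\Big\{x:\ \sum_i x(i)=1,\ x(i)\ge v\ \ \forall i\Big\},\qquad F(x)=f(x)\cdot x,\qquad F^*=\max_X F.$$
Allocating at fixed rates $x$ from the start earns the **team output** $F(x)$ per round, up to rounding. We define
$$Reg_T=TF^*-\mathbb E\sum_{t=1}^T r_t .$$
For constant $f_i$, this is the regret against the best fair distribution used in [1]. In general it is a policy regret [7], since the benchmark includes the reactions that it would itself have caused.

Team output is concave in each of the following cases:

- skills are fixed, so $f_i=\mu_i$;
- each teammate has diminishing returns, so $x(i)f_i(x)$ is a concave function of $x(i)$;
- inequality lowers morale, so $f_i(x)=\mu_i-g(x)$ for a convex index $g$, such as a multiple of the Gini index.

Other work on minimum rates assumes fixed reward distributions [4, 5] or uses a benchmark that ignores reactions [6]. Reactions with short memory are better understood. Tang, Ho and Liu [8] obtain $\tilde\Theta(KT^{2/3})$ regret when each arm responds to its own geometrically discounted allocation, and Malik, Li and Singh [9] treat finite windows. Theorems 2 and 3 address the undiscounted counterpart of [8].

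Agarwal and Brown [10] are closest to our setting. They study recommendations to an agent who responds to its whole history, and prove that visiting $m$ well-separated share vectors takes $e^{\Omega(m)}$ rounds. They obtain $\tilde O(T^{3/4})$ regret for models that can be recovered from a small neighborhood, such as low-degree polynomials. Concave Lipschitz functions cannot be recovered in this way. In repeated games against opponents who respond to historical averages, finding an optimal commitment [11], or even a locally optimal one [12], can take exponentially long.

A function of a running average can be optimized efficiently when its gradients are observed [13, 14, 15]. Here $f_i$ need not be a partial derivative of $F$, so the rewards supply no gradient. With function values alone, Agarwal et al. [16], building on Nemirovski and Yudin [17], obtained $\mathrm{poly}(K,\ln T)\sqrt T$ regret for a learner that can jump to any point in one round. Theorem 1 gives a guarantee of that form to a learner that can only move a running average.

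We borrow shallow ellipsoid cuts [17, 18], separation from membership queries [18, 19], Frank–Wolfe steps [20], and greedy rounding of the kind used for chairman assignment [21]. It is also known that a late change of strategy can exploit an opponent who averages the past [22].

## 3 Algorithm

We give one algorithm for concave team output and one for own-share responses. All proofs are in the Appendix.

**Definition 1.** A *plan* is a sequence $y_t\in X$, chosen online, such that
$$u_t:=ty_t-(t-1)y_{t-1}$$
is nonnegative, and hence a probability vector. The robot follows a plan by pulling an arm that maximizes $ty_t(i)-n_{t-1}(i)$. A *glide* from $a$ to $b$ in $m$ rounds, starting after round $s$, sets $y_{s+j}=a+\frac jm(b-a)$. A *hold* is a glide with $a=b$.

### 3.1 Algorithm for Concave Team Output

The algorithm keeps a good allocation $x$, called the *anchor*, an estimate $\hat F$ of $F(x)$, and an ellipsoid $E$ meant to contain the near-optimal allocations. It rests on three ideas.

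First, it takes only small steps toward the center of $E$. A step either improves $F$ in proportion to the time it takes, or leads to a cut of $E$ that can be found near $x$. Since there are few cuts, the error halves before the elapsed time quadruples.

Second, it monitors $F$ while moving, through the weighted reward
$$\tilde r_t=r_t\,y_t(i_t)/u_t(i_t).$$
If output falls sharply, it turns back and obtains its cut from the distance to the fall.

Third, changing the shares produces gains or losses that $F$ does not measure. Either these are small, or one move at the end of the task earns enough to make further learning unnecessary. These cases are exits A and B below.

Let $d=K-1$, $\rho=1-Kv$, and $Q=\lceil C_0K\ln T\rceil$ for a large absolute constant $C_0$. Put $h=Q^{-18}$. A phase that starts at time $\tau$ uses
$$\Delta=2Q^{54}/\sqrt\tau,\qquad H=\tau Q^{-20},\qquad \kappa=\Delta Q^{-20},\qquad \Gamma=Q^4\Delta .$$
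Write $D(z)=F(x)-F(z)$, which is convex in $z$.

> **Probe$(p,\lambda)$**, called at a time $s$ with $y_s=x$.
>
> 1. Let $z=x+\lambda(p-x)$ and $m=\lceil1.1\lambda s\rceil+H$. Glide to $z$ in $m$ rounds and then hold for $H$ rounds, subject to rules 2 and 3.
> 2. During the glide, maintain $\hat G=\sum(r_t-\tilde r_t)/(t-1)$. If $\hat G\ge\Gamma$, stop and take exit A.
> 3. During the glide and the hold, maintain $Z=\sum(\hat F-\tilde r_t)$. If $Z\ge2\Delta\tau$, stop and report an *alarm*. Rule 2 has priority.
> 4. If the hold is completed, report $\hat D=\hat F-(\text{mean reward of the hold})$.
> 5. Let $j\le m$ be the number of glide rounds made, $y^\circ$ the point reached, and $s'$ the current time. Unless Algorithm 1 accepts the step, *retreat* by gliding to $x$ in $\lceil5hs'j/m\rceil$ rounds.
>
> **Exit A.** Retreat, hold at $x$, and spend the last $\lceil5hTj/m\rceil$ rounds of the task gliding to $y^\circ$.
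>
> **Exit B.** Hold at $z$, and spend the last $\lceil5hT\rceil$ rounds of the task gliding to $x$.

For a step size $\theta$, cuts are computed from two convex functions on $X$:
$$g_1(p)=\frac{D(x+\theta(p-x))+0.9\,\theta\Delta}{\kappa},$$
$$g_2(p)=\min\Big\{\sigma\ge1:\ D\Big(x+\tfrac{2\theta}{\sigma}(p-x)\Big)\le\tfrac\Delta2\Big\}-1 .$$
The function $g_1$ is evaluated by one call of Probe$(p,\theta)$. The function $g_2$ is evaluated by $Q$ steps of bisection on $\sigma\in[1,T]$. Each step calls Probe$(p,2\theta/\sigma)$, and treats $\sigma$ as too small if the report is an alarm or $\hat D>\Delta/2$. The local search of Lemma 5, called Search, turns these evaluations into a cut.

> **Algorithm 1: Step-or-cut**
>
> 1. Let $x$ be uniform. Hold at $x$ until time $\tau=Q^{108}\lfloor\rho^{-2}\rfloor$, or for the whole task if $\rho=0$.
> 2. While $8\tau\le T$, run a phase:
>    - Hold for $H$ rounds and let $\hat F$ be the mean reward. Let $E$ be the circumscribed ball of $X$.
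>    - Repeat until the accepted step sizes sum to at least $1.2$, or $Q^2$ cuts have been made:
>      - Let $c$ be the center of $E$. If $c+(E-c)/(4d)\not\subseteq X$, cut $E$ by a violated facet of $X$ and begin the next repetition.
>      - Set $\theta=h\min_i x(i)/c(i)$ and call Probe$(c,\theta)$.
>      - If it reports $\hat D\le-0.9\,\theta\Delta+2\kappa$, *accept* the step. Take exit B if $\hat G\le-\Gamma$. Otherwise set $x\leftarrow z$ and let $\hat F$ be the mean reward of the probe's hold.
>      - If the step is not accepted, run Search on $g_1$ from $c$. As soon as a probe toward some point $p_0$ raises an alarm, including the first probe toward $c$, run Search on $g_2$ from $p_0$ instead. Cut $E$ in the direction returned (Lemma 4).
>    - Hold at $x$ until time $4\tau$ and set $\tau\leftarrow4\tau$.
> 3. Hold at $x$ until time $T$.

The rule for $\theta$ ensures that no share grows by more than a factor $1+O(h)$ in one probe. Every probe can therefore be undone quickly, even when $v=0$.

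**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $K\ge2$, $T\ge3$ and $v\in[0,1/K]$. Algorithm 1 is strictly fair, and if $F$ is concave on $X$ then*
$$Reg_T\le(CK\ln T)^{80}\sqrt T .$$

### 3.2 Algorithm for Own-Share Responses

Now let $f_i(x)=\varphi_i(x(i))$ for arbitrary 1-Lipschitz functions $\varphi_i:[0,1]\to[0,1]$, and let $v\le1/(2K)$. Set
$$R=\min\big\{v^{-(K-1)/4}T^{3/4},\ T^{(K+2)/(K+3)}\big\},\qquad \varepsilon=R/T,\qquad w=\max\{v,\varepsilon\}.$$

> **Algorithm 2: Sweep-and-commit**
>
> 1. Pull each arm $2K$ times in rotation. Start a plan afterwards, leaving these pulls out of its counts and its clock.
> 2. Let $p_i=w\mathbf 1+(1-Kw)e_i$. Start at $p_1$ and follow the segments $p_1\to p_2\to\dots\to p_K$, stopping at $\lceil1/\varepsilon\rceil+1$ equally spaced points on each. From a stop $a$ at time $s$, reach the next stop $b$ at time $\lceil s\max_i a(i)/b(i)\rceil$, using a constant $u_t$.
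> 3. At each stop $a$, hold for $\lceil\varepsilon^{-2}\rceil$ rounds. Estimate $a(i)\varphi_i(a(i))$ by the mean of $r_t\mathbf 1\{i_t=i\}$.
> 4. Estimate each term of $F$ from the stop with the nearest value of that share. Let $\hat x$ maximize the resulting estimate on $X$ to within $\varepsilon$, and use $u_t=\hat x$ from then on.

**Theorem 2.** *For every $K\ge2$ there are $C_K$ and $T_K$ such that, for all $T\ge T_K$ and $0\le v\le1/(2K)$, Algorithm 2 is strictly fair and $Reg_T\le C_KR\ln T$.*

## 4 Evaluation

We evaluate both algorithms against lower bounds that apply to every strictly fair algorithm.

**Theorem 3.** *Fix any strictly fair algorithm.*

*(a) If $\rho T\ge8K$, there are constant $f_i$ for which $Reg_T\ge\rho\sqrt T/32$.*

*(b) If $T\ge T_K$ and $0\le v\le1/(2K)$, there are own-share responses for which $Reg_T\ge c_KR/\ln^2T$. Here $T_K$ and $c_K>0$ depend only on $K$.*

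For fixed $K$ and $v\le1/(2K)$, the minimax regret is therefore as follows, up to logarithms.

| Teammates | Minimax regret |
|---|---|
| Fixed skills, as in [1] | $T^{1/2}$ |
| Concave team output | $T^{1/2}$ |
| Own-share responses, $v\ge T^{-1/(K+3)}$ | $v^{-(K-1)/4}\,T^{3/4}$ |
| Own-share responses, $v\le T^{-1/(K+3)}$ | $T^{(K+2)/(K+3)}$ |

## 5 Discussion

Under concavity, reactions to the entire history leave the exponent of $T$ unchanged. The robot never needs to learn the responses on all of $X$, because measurements near the current shares rule out distant allocations. Taking all $f_i$ equal gives a result about optimization alone: stochastic bandit convex optimization on the simplex still has $\mathrm{poly}(K,\ln T)\sqrt T$ regret when the query point must be the running average of the chosen vertices.

Without concavity, the robot must try each teammate in turn as the main recipient. Each change of recipient multiplies the elapsed time by about $1/w$. A fixed minimum rate caps this factor, which is why it lowers the exponent from $(K+2)/(K+3)$ to $3/4$. It also restricts the benchmark, so the comparison concerns the cost of learning rather than total output.

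### 5.1 Limitations

The exponent 80 has not been optimized, and Algorithm 1 is not meant for tasks as short as a user study. The optimal polynomial in $K$ remains open. The two exits use knowledge of $T$. Our benchmark is the best fixed allocation, and a time-varying schedule may earn more. We have not tested the response model with human participants.

## 6 Conclusion

We studied fair resource distribution among teammates whose performance depends on the shares they have received. With concave team output, a robot can honor any minimum rate in every round and still achieve the optimal $\sqrt T$ regret, up to factors polynomial in $K$ and $\ln T$. For general own-share responses, matching bounds show how the minimum rate governs the cost of learning.

# Appendix

## A.1 Notations

Write $\mathrm{gap}(y)=F^*-F(y)$. The function $F$ is 2-Lipschitz in $\ell_1$, and $X$ has $\ell_1$-diameter $2\rho$. Vector inequalities are coordinatewise, and $|\cdot|$ is the Euclidean norm. Constants in $O(\cdot)$ are absolute and independent of $C_0$, which is taken large enough to absorb them. Constants in $O_K(\cdot)$ may depend on $K$.

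## A.2 Auxiliary Lemmas

**Lemma 1 (Rounding).** *Every plan has the following properties.*

*(a) $|ty_t(i)-n_t(i)|<K$, $\|x_t-y_t\|_1\le2K/t$, and $\|y_t-y_{t-1}\|_1\le2/t$.*

*(b) Suppose each coordinate of a sequence $a_t\in\mathbb R^K$ has absolute value and total variation at most $V$ on an interval of rounds. Then $|\sum(a_t(i_t)-a_t\cdot u_t)|\le3K^2V$ on that interval.*

*(c) $\sum_{t\le T}f_{i_t}(x_t)=\sum_{t\le T}f(y_t)\cdot u_t+O(K^2\ln T)$.*

*Proof.* The numbers $ty_t(i)-n_{t-1}(i)$ sum to 1, so the largest is positive. Since $u_t\ge0$, induction shows that every coordinate of $ty_t-n_t$ exceeds $-1$. These coordinates sum to zero, which gives the first two claims of (a). The third follows from $y_t-y_{t-1}=(u_t-y_{t-1})/t$.

Part (b) is summation by parts, because $u_t-e_{i_t}$ is the increment of $ty_t-n_t$. For (c), replace $x_t$ by $y_t$ using (a), and apply (b) to $a_t=f(y_t)$. ∎

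**Lemma 2 (Glides).** *Let $a\le(1+q)b$ with $0\le q\le0.01$. A glide from $a$ to $b$ that starts after round $s$ and lasts $m\ge1.08qs$ rounds has $u_t\ge y_t/20$.*

*Proof.* We have $u_t=y_t+(t-1)(b-a)/m$. Only coordinates with $a(i)>b(i)$ need checking. For these, $y_t(i)\ge b(i)$, and the amount subtracted is at most $q(1+s/m)b(i)\le0.95\,b(i)$. ∎

**Lemma 3 (Reward along a segment).** *Suppose $y_s=x$ and the plan stays on a segment through $x$ until time $s'$. Let $G(y)$ be the line integral of $f$ along this segment from $x$ to $y$. Then, up to an error of at most $\sum_{s<t\le s'}4/t$,*
$$\sum_{s<t\le s'}\big(F^*-f(y_t)\cdot u_t\big)=\sum_{s<t\le s'}\big(\mathrm{gap}(y_t)+G(y_t)\big)-s'G(y_{s'}).$$

*Proof.* By the definition of $u_t$,
$$f(y_t)\cdot u_t=F(y_t)+(t-1)\,f(y_t)\cdot(y_t-y_{t-1}).\tag{1}$$
Since each $f_i$ is 1-Lipschitz,
$$\big|f(y_t)\cdot(y_t-y_{t-1})-G(y_t)+G(y_{t-1})\big|\le\|y_t-y_{t-1}\|_1^2\le4/t^2.\tag{2}$$
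Now sum the identity
$$(t-1)\big(G(y_t)-G(y_{t-1})\big)=tG(y_t)-(t-1)G(y_{t-1})-G(y_t)$$
and use $G(x)=0$. ∎

**Lemma 4 (Shallow cut [17, 18]).** *For a unit vector $\omega\in\mathbb R^d$, the set $\{p:|p|\le1,\ \omega\cdot p\le1/(4d)\}$ lies in an ellipsoid whose volume is at most $e^{-1/(11d)}$ times that of the unit ball.*

*Proof.* Use the ellipsoid $|p|^2+\frac1d(\omega\cdot p-\frac1{4d})(\omega\cdot p+1)\le1$. Completing the square bounds the squared volume ratio by
$$\frac{(1+1/(2d^2))^d}{1+1/d}\le e^{(1/2-\ln2)/d}\le e^{-2/(11d)}.\qquad∎$$

**Lemma 5 (Search).** *Let $g$ be convex on a convex set $Y\subseteq\mathbb R^d$ containing the ball $B$ of radius $1/Q$ about $p_0$. Suppose $g(p_0)\ge1$ and $g\le T$ on $B$. Suppose each query $p\in B$ returns a value $\hat g(p)$ with*
$$|\hat g(p)-g(p)|\le Q^{-11}\max\{1,g(p)\}.$$
*Then $Q^{13}$ queries suffice to find a unit vector $\omega$ such that $\omega\cdot(p-p_0)\le1/Q$ for every $p\in Y$ with $|p-p_0|\le2$ and $g(p)\le0$.*

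*Proof.* Take $p_0=0$. Give a queried point $\zeta$ the score $\hat g(\zeta)e^{-Q^3|\zeta|^2}$. Start at $\zeta=0$ and query the $2d$ neighbors $\zeta\pm Q^{-7}e_l$. If a neighbor's score is at least $1+Q^{-11}$ times the recorded score of $\zeta$, move there and repeat. Otherwise stop.

The recorded score always lies between $1-Q^{-11}$ and $(1+Q^{-11})T\,e^{-Q^3|\zeta|^2}$. Hence $Q^3|\zeta|^2\le\ln(2T)\le Q/4$. So $|\zeta|\le1/(2Q)$ and every query lies in $B$. There are $O(Q^{11}\ln T)$ moves, and therefore at most $Q^{13}$ queries.

At the final point let $g_0=g(\zeta)$, which is at least $1/2$. The stopping rule and the accuracy of the queries give
$$g(\zeta\pm Q^{-7}e_l)\le g_0\big(1\pm2Q^{-4}\zeta_l+O(Q^{-8})\big).$$
Let $\xi$ be a subgradient of $g$ at $\zeta$. Applying the subgradient inequality with both signs gives $\xi_l=2Q^3g_0\zeta_l+O(g_0/Q)$.

For $p$ as in the statement, $\xi\cdot(p-\zeta)\le g(p)-g_0\le-g_0$. Thus
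$$2Q^3\,\zeta\cdot(p-\zeta)\le-1+O(\sqrt d/Q)<0 .$$
If $\zeta\ne0$, return $\omega=\zeta/|\zeta|$, so that $\omega\cdot p<|\zeta|\le1/Q$. If $\zeta=0$, no such $p$ exists and any $\omega$ will do. ∎

## A.3 Proof for Algorithm 1

### A.3.1 Notations

Search and Lemma 4 are applied in the affine hull of $X$, in coordinates that make $E$ the unit ball. If inaccurate estimates would make Search leave $B$ or exceed $Q^{13}$ queries, it stops and returns an arbitrary direction. In a phase, put $\eta=\Delta Q^{-32}$, so that $\eta H=2Q^2\sqrt\tau$. Whenever a phase is run, we have $T\ge Q^{108}$ and $Q^{54}/\sqrt T\le\Delta\le2$.

### A.3.2 Main Proof

**First we show that the plan is valid and strictly fair on every run.**

Every probed point $p$ is within distance $2/Q\le1/(4d)$ of $c$ in the coordinates of $E$. Both $p$ and $2c-p$ therefore lie in $X$, so $p\le2c$. Also $\lambda\le2\theta\le2h$ and $\theta c\le hx$. The target $z$ of any probe thus satisfies
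$$(1-2h)x\le z\le(1+4h)x,\qquad z-v\mathbf 1\ge(1-\lambda)(x-v\mathbf 1).\tag{3}$$
Lemma 2 applies to the outward glide with $q=\lambda/(1-\lambda)$. It applies to retreats and exit glides with $q=4hj/m$. Hence $u_t\ge y_t/20>0$ throughout.

The initial hold pulls the arms in rotation, which is strictly fair. At its end, $\tau(x(i)-v)=\tau\rho/K\ge2K$. An accepted step multiplies time by at least $1+1.1\theta$ and multiplies $x(i)-v$ by at least $1-\theta$. The product of these factors is at least 1, so $t(x(i)-v)\ge2K$ continues to hold for the current anchor.

By (3), $t(y_t(i)-v)\ge K$ in all later rounds. Lemma 1(a) then gives $n_t(i)\ge vt$. We also obtain $x(i)\ge1/T$.

**Next we show that the work of a phase ends before time $4\tau$ on every run.**

Let $W$ be the product of $(1-\theta)^{-1}$ over the steps accepted so far in the phase. Their sizes sum to at most $1.2+h$, so $W\le4$. An accepted step replaces $Wx$ by $W(x+\theta c/(1-\theta))$. No coordinate decreases, and the coordinate attaining the minimum in the definition of $\theta$ grows by a factor of at least $1+h$. All coordinates stay in $[1/T,4]$. The number of accepted steps is therefore at most
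$$K\ln(4T)/\ln(1+h)\le Q^{19}.$$

A cut uses at most $1+Q^{13}+Q^{14}\le Q^{15}$ probes, so at most $Q^{17}$ probes end in a retreat. While the time is at most $4\tau$, each of them lasts at most $30h\tau$ rounds, including the retreat. An accepted step takes time $s$ to at most $(1+1.1\theta)s+2H+1$. By induction, the time during the work of the phase never exceeds
$$\big(\tau+H+30Q^{17}h\tau+Q^{19}(2H+1)\big)e^{1.1(1.2+h)}\le3.8\,\big(1+O(1/Q)\big)\tau<4\tau .$$

**Now we bound the estimation errors.**

We claim that, with probability at least $1-1/T$, the following holds in every phase. On every interval $(s,s']$ of length at most $\tau$ within a single glide or hold,
$$\Big|\sum\big(\tilde r_t-F(y_t)\big)\Big|\le Q^2\sqrt\tau,\qquad
\Big|\sum\Big(\frac{r_t-\tilde r_t}{t-1}-f(y_t)\cdot(y_t-y_{t-1})\Big)\Big|\le\frac{Q^2}{\sqrt\tau}.\tag{4}$$

Consider the weights $b_t(i)=y_t(i)/u_t(i)$ for the first sum, and $b_t(i)=(1-y_t(i)/u_t(i))\,s/(t-1)$ for the second. They are bounded by 20 and are determined before $r_t$ is drawn. By Azuma's inequality and a union bound over all $s<s'$, replacing $r_t$ by $f_{i_t}(x_t)$ changes $\sum b_t(i_t)r_t$ by $O(\sqrt{\tau\ln T})$, with the stated probability. Replacing $x_t$ by $y_t$ then changes it by $O(K)$.

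Within a glide, $y_t(i)/u_t(i)$ is a ratio of positive affine functions of $t$, so it is monotone. Hence $a_t(i)=b_t(i)f_i(y_t)$ has total variation $O(1)$. By Lemma 1(b), the sum equals $\sum a_t\cdot u_t+O(K^2)$.

For the first weights, $a_t\cdot u_t=F(y_t)$. For the second, (1) gives $a_t\cdot u_t=s\,f(y_t)\cdot(y_t-y_{t-1})$, and we divide by $s\ge\tau$. This proves (4). We assume (4) from now on, since its failure adds at most 1 to the regret.

**We then describe what a probe reveals.**

By (4), a hold of length $H$ estimates $F$ within $\eta$. So $|\hat F-F(x)|\le\eta$, and any reported value satisfies
$$|\hat D-D(z)|\le2\eta.\tag{5}$$
The statistic $Z$ is always within $\eta\tau+2\eta H\le\Delta\tau/2$ of $\sum D(y_t)$, a sum of at most $\tau$ terms. An alarm therefore implies $D(y_t)\ge\Delta$ for some $y_t$ between $x$ and $z$. As $D$ is convex and $D(x)=0$,
$$\text{an alarm implies }D(z)\ge\Delta.\tag{6}$$
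However the probe ends, $Z<2\Delta\tau$ before its last round. Over the outward glide and the hold, this gives
$$\sum D(y_t)\le3\Delta\tau.\tag{7}$$

Let $G$ be the line integral of Lemma 3 for this probe. By (2) and (4), $|\hat G-G(y_t)|\le\Delta$ during the outward glide. Also $\hat G<\Gamma$ before the last round of that glide, $G$ is 1-Lipschitz, and consecutive points are at most $2/\tau$ apart. Hence
$$G\le2\Gamma\ \text{ on the segment }[x,y^\circ].\tag{8}$$

**Now we show that the cuts keep the near-optimal allocations.**

Let $x^*$ maximize $F$ on $X$, and put
$$S=\big(1-\tfrac{\Delta}{80}\big)x^*+\tfrac{\Delta}{80}X .$$
Every point of $S$ has gap at most $\Delta/20$. We claim that a cut made while $\mathrm{gap}(x)\ge0.95\Delta$ keeps $S\cap E$. This is clear for a facet cut.

For the other cuts, each $p\in S$ has $F(p)\ge F(x)+0.9\Delta$. Concavity gives $g_1(p)\le0$ and $g_2(p)=0$. It remains to check the hypotheses of Lemma 5.

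Suppose first that no alarm occurs. The function $g_1$ is convex and at most $T$. By (5), it is evaluated with error at most $2\eta/\kappa\le Q^{-11}$. Since the step was not accepted, $g_1(c)\ge1$.

Suppose instead that an alarm occurs at $p_0$, and let $\gamma=g_2+1$. Then $\gamma(p)$ is the maximum of 1 and the Minkowski functional of the convex set $\{z\in X:D(z)\le\Delta/2\}-x$, evaluated at $2\theta(p-x)$. So $\gamma$ is convex. The Lipschitz bound on $D$ gives $\gamma\le T$, and (6) gives $\gamma(p_0)\ge2$.

To check the accuracy of the bisection, put $\epsilon_1=4\eta/\Delta=4Q^{-32}$. We use (5), (6), the convexity of $D$, and $D(x)=0$.

- If $\sigma$ is treated as too small, the probed point has $D>(1-\epsilon_1)\Delta/2$. Hence $\gamma(p)\ge(1-\epsilon_1)\sigma$.
- Otherwise it has $D\le(1+\epsilon_1)\Delta/2$. Hence $\gamma(p)\le(1+\epsilon_1)\sigma$.

After $Q$ steps the interval has length at most $T2^{-Q}\le\epsilon_1$. Its lower endpoint therefore estimates $\gamma(p)$ with error $O(\epsilon_1)\gamma(p)\le Q^{-11}\max\{1,g_2(p)\}$.

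In both cases Lemma 5 applies, with a starting point within $1/Q$ of $c$. It gives $\omega\cdot(p-c)\le2/Q\le1/(4d)$ on $S\cap E$, which proves the claim.

**Next we show that each phase halves the error.**

We prove by induction that a phase starts with $\mathrm{gap}(x)\le2\Delta$. For the first phase, $\mathrm{gap}(x)\le4\rho\le2\Delta$.

By (5), an accepted step increases $F$ by at least $0.9\,\theta\Delta-3\kappa$. The terms $3\kappa$ total at most $3\Delta/Q$ in a phase. In particular, every anchor and every accepted target has gap at most $3\Delta$.

If the accepted sizes sum to at least $1.2$, the final gap is at most $2\Delta-1.08\Delta+3\Delta/Q\le\Delta$.

Suppose instead that $Q^2$ cuts are made. The circumradius of the regular simplex $X$ is $d$ times its inradius. So $S$ occupies at least a fraction $(\Delta/(80d))^d$ of the initial ball. The final ellipsoid has at most a fraction $e^{-Q^2/(11d)}$ of that volume, which is smaller. Some cut therefore removed a point of $S$, and at that moment $\mathrm{gap}(x)<0.95\Delta$. The final gap is then at most $0.95\Delta+3\Delta/Q\le\Delta$.

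The next phase has parameter $\Delta/2$, which completes the induction.

**Finally we add up the regret.**

By Lemma 1(c), it suffices to bound $\sum(F^*-f(y_t)\cdot u_t)$. We apply Lemma 3 to each probe and exit. Its error terms total $O(\ln T)$.

Let $D_+=\max\{D,0\}$, so that $\mathrm{gap}\le3\Delta+D_+$. Since $D\ge-3\Delta$, inequality (7) gives $\sum D_+(y_t)\le6\Delta\tau$ over the outward glide and the hold.

The function $D_+$ is convex, nonnegative and zero at $x$, so it is nondecreasing from $x$ to $y^\circ$. Let $I$ be its mean on that segment. Comparison with Riemann sums gives $jI\le6\Delta\tau$. It also gives $\sum D_+\le m'I+1$ for any glide of $m'$ rounds between $x$ and $y^\circ$, in either direction.

If $m'=\lceil5hsj/m\rceil$ with $s\ge\tau$, then $m'\le6Q^2js/\tau$, because $m\ge H=h\tau/Q^2$. On such a glide,
$$\sum D_+(y_t)\le36Q^2\Delta s+1\le Q^3\Delta s.\tag{9}$$
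There are now four cases.

- *A probe that retreats.* It ends at $x$, where $G=0$. By (8) and (9), it costs at most $\tau(3\Delta+2\Gamma)+6\Delta\tau+4Q^3\Delta\tau\le3\Gamma\tau$.
- *An accepted step without an exit.* Concavity bounds the gap by $3\Delta$ on its segment, and $G(z)\ge-2\Gamma$. It costs at most $\tau(3\Delta+2\Gamma)+4\tau\cdot2\Gamma\le11\Gamma\tau$.
- *Exit A.* Here $G(y^\circ)\ge\Gamma/2$. The retreat ends by time $4\tau\le T/2$, and the last glide takes at most $6hT$ rounds. By (8) and (9), all rounds after the retreat together cost at most
$$3\Delta T+Q^3\Delta T+12h\Gamma T-\Gamma T/2<0 .$$
- *Exit B.* Here $G(z)\le-\Gamma/2$. Apply Lemma 3 from the start of the probe to time $T$, when the plan is back at $x$. The rounds of the probe contribute at most $3\Gamma\tau$. The long hold lasts at least $T/3$ rounds, so it and the last glide contribute at most
$$\tfrac T3\,(3\Delta-\Gamma/2)+6hT(3\Delta+2\Gamma)<0 .$$

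Holds at an anchor cost at most $3\Delta$ per round. A phase, together with any exit taken from it, therefore costs $O(Q^{19}\Gamma\tau)=O(Q^{77}\sqrt\tau)$. The starting times grow geometrically, so all phases together cost $O(Q^{77}\sqrt T)$.

If $\rho=0$ the initial hold costs nothing, and otherwise it costs at most $4\rho\min\{Q^{108}\rho^{-2},T\}\le4Q^{54}\sqrt T$. The final hold has $\tau>T/8$ and costs at most $2\Delta T=O(Q^{54}\sqrt T)$. Altogether $Reg_T=O(Q^{77}\sqrt T)$, which proves Theorem 1. ∎

## A.4 Proof for Algorithm 2

### A.4.1 Notations

Checking the cases $v\ge T^{-1/(K+3)}$ and $v<T^{-1/(K+3)}$ separately gives
$$\varepsilon^{-3}w^{-(K-1)}=\varepsilon T=R,\qquad T^{-1/4}\le\varepsilon\le T^{-1/(K+3)}.\tag{10}$$
We take $T$ large enough that $w\le1/(2K)$.

### A.4.2 Main Proof

**First we check fairness.** The times in step 2 make $u_t\ge0$, and the plan stays in $X$. After $s$ rounds of the plan, Lemma 1(a) shows that each arm has at least $2K+vs-K\ge v(2K^2+s)$ pulls. The initial pulls change the shares by $O(K^2/t)$, and so change any sum of mean rewards by $O(K^2\ln T)$.

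**Next we bound the length of the sweep.** On the segment from $p_i$ to $p_{i+1}$, only coordinate $i$ decreases. The factors $\max_l a(l)/b(l)$ along this segment therefore have product at most $1/w$. There are $O(K/\varepsilon)$ stops. Each adds $O(\varepsilon^{-2})$ rounds, which the later factors multiply. By (10), the sweep ends at a time
$$\tau=O\big(K\varepsilon^{-3}w^{-(K-1)}\big)=O(KR).$$

**Finally we bound the regret.** By Lemma 1 and Azuma's inequality, with probability at least $1-1/T$ all estimates have error $O_K(\varepsilon\sqrt{\ln T})$. For each arm, every share that is feasible in $X$ is within $O(K\varepsilon)$ of a measured share. Hence $\mathrm{gap}(\hat x)=O_K(\varepsilon\sqrt{\ln T})$.

After the sweep, $\|y_t-\hat x\|_1\le2\tau/t$, so $f(y_t)\cdot u_t\ge F(\hat x)-2\tau/t$. Lemma 1(c) now gives
$$Reg_T\le\tau+2\tau\ln T+O_K\big(\varepsilon T\sqrt{\ln T}\big)=O_K(R\ln T).\qquad∎$$

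## A.5 Proof of the Lower Bounds

All rewards in this section are Bernoulli.

### A.5.1 Fixed skills

Let $\alpha=1/(4\sqrt T)$. In instance $l\in\{1,2\}$, arm $l$ has mean $\frac12+\alpha$ and all other arms have mean $\frac12$. The regret in instance $l$ is $\alpha\big((v+\rho)T-\mathbb E_l\,n_T(l)\big)$. By Pinsker's inequality, the two laws of the history are within total variation distance $1/2$.

Fairness confines $n_T(1)$ to an interval of length $\rho T+K+1$. It also gives $n_T(1)+n_T(2)\le(2v+\rho)T+K$. The two regrets therefore sum to at least
$$\alpha\Big(\rho T-K-\tfrac12(\rho T+K+1)\Big)\ge\alpha\rho T/4 .$$
This proves Theorem 3(a). ∎

### A.5.2 Own-share responses

We hide a small bump in one response, as in lower bounds for Lipschitz bandits [23], and bound the time needed to look for it. Throughout, $T$ is large in terms of $K$, and $c_K>0$ may change from line to line.

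Put $k=1/(8K)$, $b=1-(K-1)v$ and $N=\varepsilon^{-3}$. The *widths* are $k/4$ and all numbers $2^{-j}k/4$ with $j\ge1$ that are at least $8w$. There are at most $\ln T$ widths. The smallest, $\delta_0$, satisfies $\delta_0\ge8\varepsilon$ and $w/16\le\delta_0\le16w$.

For a width $\delta$, a *visit* of arm $i$ to band $\delta$ is a round with $i_t=i$ and $x_t(i)\in(b-2\delta,b-\delta]$. All bands lie above both $1/2$ and $9k$. Let $\mathcal A$ be the event that every arm visits every band $\delta$ at least $N\delta$ times.

**First we show that on $\mathcal A$ the last visit is late.** Suppose an arm visits band $\delta$ at a time $t\ge K/\varepsilon$. By fairness, each other arm has at most
$$(v+2\delta)t+K\le(v+3\delta)t\le\min\{19\delta,\,5k\}\,t\tag{11}$$
pulls. An arm that visited any band at an earlier time $s$ has at least $s/2$ pulls. If the two arms differ, it follows that
$$t\ge s/(38\delta).\tag{12}$$

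Let $t_i$ be the time at which arm $i$ completes $\lceil N\delta_0\rceil$ visits to band $\delta_0$. Relabel the arms so that $t_1<\dots<t_K$. Let $s$ be the time of the last visit of arm 1 before $t_2$. Then $s\ge N\delta_0\ge K/\varepsilon$.

If $s\ge Nk/4$, apply (12) along $s,t_2,\dots,t_K$. This gives $t_K\ge(Nk/4)(38\delta_0)^{-(K-1)}$.

Otherwise let $\delta$ be the smallest width with $N\delta>s$. Then $\delta\ne\delta_0$, so $N\delta\le2s$. Arm 1 has made at most $s$ visits before $t_2$, so it must visit band $\delta$ at some time $t'>t_2$. Sort the times $s,t_2,\dots,t_K,t'$. Consecutive times belong to different arms, so (12) shows that the last is at least
$$s\,(38\delta)^{-1}(38\delta_0)^{-(K-1)}\ge(N/76)(38\delta_0)^{-(K-1)} .$$

In both cases, (10) shows that the last visit occurs at a time $\tau\ge c_KR$.

**Next we give an instance in which a late visit is costly.** Put $\pi_0=1/(4K\ln T)$, $\pi_1=e^{-41}\pi_0^2$ and $\beta=\pi_1\varepsilon/6$. In the base instance, every arm has the response
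$$\varphi(a)=\tfrac12-(k-|a-6k|)_++(\beta-|a-8k|)_+ .$$
The uniform allocation earns $\frac12+\beta$, which is the largest possible mean reward. Every round therefore contributes nonnegative regret.

Suppose $\mathcal A$ occurs, and arm $i$ makes the last visit, at time $\tau$. By (11), every other share is then at most $5k$.

- Suppose another arm later reaches share $7k$. Each pull raises its share by at most $1/\tau$, so it is pulled at least $k\tau-1$ times with share in $(5.5k,6.5k)$. Each such pull costs at least $k/2$, for a total of at least $c_KR$.
- Otherwise arm $i$ keeps a share above $1-7k(K-1)\ge9k$, and no round after $\tau$ has mean above $\frac12$. Up to time $\tau$, at most $5k(K-1)\tau+9k\tau\le7T/8$ rounds do. The cost is at least $\beta T/8$.

If $\mathbb P_0(\mathcal A)\ge1/2$ in the base instance, its regret is therefore at least $c_KR/\ln^2T$.

**Finally we treat the case $\mathbb P_0(\mathcal A)<1/2$.** Some arm $i$ then visits some band $\delta$ fewer than $N\delta$ times with probability at least $2\pi_0$. This band contains at least $\delta/(4\varepsilon)$ disjoint open intervals of length $2\varepsilon$. On that event, at least half of them receive fewer than $n=8\varepsilon^{-2}$ visits. So there is one such interval, with center $a_0$, whose number of visits $V$ satisfies $\mathbb P_0(V<n)\ge\pi_0$.

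Add $(\varepsilon-|a-a_0|)_+$ to $\varphi_i$, and let $\mathbb P_1$ be the resulting law. Only visits to this interval are affected, and each has $\chi^2$-divergence at most $5\varepsilon^2$. The likelihood ratio $d\mathbb P_0/d\mathbb P_1$, stopped at visit number $\lceil n\rceil$, thus has second moment at most $(1+5\varepsilon^2)^{\lceil n\rceil}\le e^{41}$ under $\mathbb P_1$. By the Cauchy–Schwarz inequality, $\mathbb P_1(V<n)\ge\pi_1$.

Give arm $i$ the share $a_0$ and split the rest equally. This allocation is in $X$ and its other shares are at most $5k$, so $F^*\ge\frac12+a_0\varepsilon$. The algorithm's total mean reward is at most $T/2+\beta T+\varepsilon V$, and $V\le(a_0+\varepsilon)T$ on every run. Since $a_0\ge1/2$,
$$Reg_T\ge\varepsilon\big(\pi_1T/2-\varepsilon T-n\big)-\beta T\ge\pi_1\varepsilon T/6$$
for large $T$, by (10). This is at least $c_KR/\ln^2T$, which proves Theorem 3(b). ∎
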